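\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Med}{\mathsf{M}}
\newcommand{\Av}{\mathsf{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{median}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Stationary generators for mixing normal tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every normal tessellation of $\RR^d$, $d\geq3$, is a Laguerre tessellation, but its weighted generators are determined only up to $d+2$ parameters. For a stationary normal tessellation it is therefore unclear whether the generators can be chosen to form a stationary marked point process, as the usual models assume. We prove that they can, after a deterministic linear change of coordinates, whenever the strong mixing coefficients of the tessellation are summable over dyadic scales. No moment condition is needed, and the generators of the cells are unique up to a common shift of the weights. The same holds in the plane if the realizations are assumed to be Laguerre tessellations. The mixing rate is sharp: $(\log r)^{-1-\delta}$ suffices for every $\delta>0$, while there is an isotropic counterexample with rate $(\log r)^{-1}$. The proof is constructive. Under the same assumptions it gives, for each $0<\gamma<d/2$, an inversion procedure which does not depend on the law of the tessellation. Uniformly in a window of width $R$, it recovers the positions with almost sure error $O(R^{-1-\gamma})$, and the weights, up to their common shift, with error $O(R^{-\gamma})$.
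\end{abstract}

\section{Introduction}

Laguerre tessellations are a standard model for foams and polycrystalline materials; see \cite{RJ} for a survey. A random Laguerre tessellation is specified by a stationary marked point process of weighted generators, and statistical methods are formulated in terms of this process \cite{SMB,JJV1,BGH}. One reason given for using these models, for instance in \cite[Section 2]{SMB}, is a theorem of Aurenhammer \cite{Au}, extended to infinite tessellations by Lautensack and Zuyev \cite{LZ}. It states that in dimension three and higher every normal tessellation with convex cells is a Laguerre tessellation.

That theorem concerns one realization at a time. It does not say that a \emph{stationary} normal tessellation has \emph{stationary} generators, which is what the models require. The difficulty is the overparameterization characterized by van der Jagt, Jongbloed and Vittorietti \cite{JJV2}. The generators may be dilated and translated without changing the cells, provided that the weights are corrected by a quadratic function of the position. Together with a common shift of the weights this gives $d+2$ free parameters. Once they are fixed near the origin, all other generators follow by propagation from cell to cell. There is no evident reason why the scale, the displacements and the weights obtained in this way should not wander off like random walks.

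We show that a very weak form of asymptotic independence prevents this. Consider the strong mixing coefficient between two convex regions whose diameters and mutual distance are of order $r$, and suppose that it is summable along $r=2^k$. Then a stationary normal tessellation in dimension $d\geq3$ is a deterministic linear image of the Laguerre tessellation of a stationary marked point process (Theorem \ref{thm:main}). The generators are a function of the tessellation, and they are unique up to a common shift of the weights. In the plane the same is true if the realizations are Laguerre tessellations. No point process and no moment condition appears in the hypotheses. The result is a random counterpart of Voronoi's theorem \cite{Vo} that a normal tiling by lattice translates of one polytope is an affine image of a Voronoi tessellation. It is false without a mixing assumption, and we give counterexamples for every non-summable rate satisfying a mild monotonicity condition (Theorem \ref{thm:sharp}).

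The earlier results that we know of start from given generators. Mixing properties are passed from the generators to the tessellation in \cite{He,PS}. In the opposite direction, \cite{Du} computes some configuration of generators for a given Laguerre tessellation. The closest work is \cite{JJV2}, where the dilation and the translation are estimated consistently when the generators are known to be Poisson with bounded weights. Errors in these two parameters are multiplied by $R^2$ and $R$ in the weights at distance $R$ from the origin, so consistency alone does not control the weights throughout the window. Our proof yields an inversion procedure for all tessellations covered by Theorem \ref{thm:main}. Up to their common shift, it recovers all weights in a window of width $R$ with error $O(R^{-\gamma})$, for any prescribed $\gamma<d/2$ (Theorem \ref{thm:inversion}).

The proof uses the convex piecewise affine function whose pieces are the cells. Stationary generators exist when this function differs from a quadratic polynomial by a tight random field. We find the polynomial by a multiscale iteration. At each scale a median removes isolated large errors, and an average reduces the remaining ones. The key estimate comes from computing one mixed difference in two ways, along the rows and along the columns of a rectangle. A related use of height increments along parallel paths appears in the work of Holroyd, Schramm and Wilson \cite{HSW} on $3$-colorings. Triviality of locally determined cocycles is also known in symbolic dynamics \cite{Sc,CT}, and Gloria \cite{Gl} studies increment-stationary point sets under covariance assumptions. In our setting there are no moments, and the increments are locally determined only up to an unknown factor, which must be controlled first. Multiscale schemes combining medians with polynomial interpolation were introduced for denoising in \cite{DY}.

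Section \ref{sec:prelim} fixes the notation and the mixing condition. The representation theorem and its sharpness are stated in section \ref{sec:generators}. In section \ref{sec:scheme} we define and analyze the iteration. Section \ref{sec:existence} deduces the existence of stationary generators and the rates of inversion. Section \ref{sec:conclusion} discusses the scope of the results, and section \ref{sec:proofs} contains the postponed proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq2$. We write $\Vert\cdot\Vert$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\bar B(x,r)$ for a closed Euclidean ball, and $e_1,\dots,e_d$ for the standard basis. An open box is a product of open intervals, and $W_R=(-R,R)^d$.

\subsection{Laguerre tessellations and liftings}

A tessellation $T$ is a locally finite covering of $\RR^d$ by compact convex sets, the cells, with non-empty and pairwise disjoint interiors. It is \emph{normal} if it is face-to-face and every $k$-face lies in exactly $d-k+1$ cells.

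Let $\cQ$ be the set of positive definite quadratic forms on $\RR^d$ with determinant one. For $Q\in\cQ$ and a countable set $\varphi\subset\RR^d\times\RR$ put
\[u_\varphi(y)=\inf\{Q(y-x)+h:(x,h)\in\varphi\}.\]
The cell of $(x,h)\in\varphi$ is $\{y:Q(y-x)+h=u_\varphi(y)\}$, and $L_Q(\varphi)$ is the collection of non-empty cells. For $Q=\Vert\cdot\Vert^2$ this is the usual Laguerre diagram $L(\varphi)$. In general $L_Q(\varphi)$ is the image of a usual Laguerre diagram under a volume preserving linear map which depends only on $Q$.

\begin{theorem}[Lautensack and Zuyev \cite{LZ}]\label{thm:LZ}
If $d\geq3$, every normal tessellation of $\RR^d$ equals $L(\varphi)$ for some countable $\varphi\subset\RR^d\times\RR$.
\end{theorem}

A function $\phi:\RR^d\to\RR$ is a \emph{lifting} of $T$ if for each $C\in T$ there is an affine function $\ell_C\leq\phi$ with $\{\ell_C=\phi\}=C$. A lifting is convex. The gradient $p_C$ of $\ell_C$ is the \emph{slope} of $C$. If $T=L_Q(\varphi)$, then $Q-u_\varphi$ is a lifting. Conversely, given a lifting $\phi$ and any $Q\in\cQ$, define $(x_C,h_C)$ by
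\begin{equation}\label{eq:generators}
Q(y)-\ell_C(y)=Q(y-x_C)+h_C,\qquad y\in\RR^d.
\end{equation}
Then $T=L_Q(\{(x_C,h_C):C\in T\})$. We call these the \emph{generators associated with} $(Q,\phi)$.

A lifting is never affine on a whole line. Otherwise, for a cell $C$ meeting that line, $\phi-\ell_C$ would be affine and non-negative on the line and would vanish at a point of it. The line would then lie in the bounded set $C$.

\subsection{Random tessellations and mixing}

A random tessellation $T$ is stationary if $T-v$ has the law of $T$ for all $v\in\RR^d$. A marked point process is a point process $\eta$ on $\RR^d\times\RR$ whose positions are locally finite in $\RR^d$. It is stationary if $S_v\eta=\{(x-v,h):(x,h)\in\eta\}$ has the law of $\eta$ for all $v$.

Sums and products of tight families of real random variables are tight. We will repeatedly use that a random polynomial $P$ whose values on $\ZZ^d$ form a tight family is almost surely constant. Indeed, for $v\in\ZZ^d$ the sequence $(P(jv))_{j\geq0}$ is either constant or tends to $\pm\infty$, and tightness excludes the second possibility.

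For two $\sigma$-algebras let $\alpha(\mathcal A_1,\mathcal A_2)=\sup_{E_i\in\mathcal A_i}|\PP(E_1\cap E_2)-\PP(E_1)\PP(E_2)|$. For bounded $\mathcal A_i$-measurable variables $Z_i$ we have \cite{Ib}
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(Z_1,Z_2)|\leq4\Vert Z_1\Vert_\infty\Vert Z_2\Vert_\infty\,\alpha(\mathcal A_1,\mathcal A_2).
\end{equation}
Let $\cF(A)$ be generated by the collection of cells of $T$ which meet $A$. Put
\[\alpha(r,R)=\sup\alpha(\cF(A),\cF(B)),\]
where the supremum is over compact convex sets $A,B\subset\bar B(0,R)$ at distance at least $r$.

\begin{definition}
A stationary tessellation is \emph{Dini mixing} if
\begin{equation}\label{eq:dini}
\sum_{k\geq0}\alpha(2^k,J2^k)<\infty\qquad\text{for every }J\geq1.
\end{equation}
\end{definition}

This holds, for example, if for some $\delta>0$ we have $\alpha(r,Jr)=O((\log r)^{-1-\delta})$ for each $J$. Since $\alpha(r,Jr)\leq\alpha(2^k,2J2^k)$ for $2^k\leq r<2^{k+1}$, the sum in (\ref{eq:dini}) is then also finite along any increasing geometric sequence of radii. Applying (\ref{eq:dini}) to a fixed ball and its distant translates shows that a Dini mixing tessellation is ergodic.

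We need slightly larger $\sigma$-algebras as well. For an open box $B$ let $T(B)$ be the collection of cells which intersect some cell meeting $B$, and let $\cG(B)=\sigma(T(B))$.

\begin{lemma}\label{lem:mixing}
Let $T$ be Dini mixing, and let $a,J>0$ and $K\geq2$. The following are summable over $k$:
\begin{enumerate}
\item the probability that a cell of diameter larger than $aK^k$ meets $\bar B(0,JK^k)$;
\item the supremum of $\alpha(\cG(A),\cG(B))$ over open boxes $A,B\subset\bar B(0,JK^k)$ at distance at least $aK^k$.
\end{enumerate}
\end{lemma}

We prove this lemma in section \ref{sec:proofs}.

\section{Stationary generators of normal tessellations}\label{sec:generators}

We begin with a local version of the characterization in \cite[Section 3]{JJV2}, written in terms of liftings. The propagation argument in its proof goes back to Voronoi \cite{Vo}. For a lifting $\phi$ define the \emph{local scale}
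\[s(y)=\max\{\Vert p_C-p_{C'}\Vert:\ y\in C,\ C'\text{ shares a facet with }C\}\in(0,\infty).\]

\begin{lemma}\label{lem:rigid}
Let $\phi$ be a lifting of a normal tessellation $T$ and let $B$ be an open box. The restriction of $(\phi,s)$ to $B$ can be computed from $T(B)$, up to replacing it by $(\lambda\phi+\ell,\lambda s)$ with $\lambda>0$ and $\ell$ affine. In particular, the liftings of $T$ are exactly the functions $\lambda\phi+\ell$.
\end{lemma}

\begin{proof}
If $C$ and $C'$ share a facet, then $\ell_{C'}-\ell_C$ is the signed distance to the hyperplane of that facet multiplied by the jump $\Vert p_{C'}-p_C\Vert$. Around a $(d-2)$-face there are three cells, which locally form wedges with angles less than $\pi$. The normals of the three facets between them span a plane and are pairwise linearly independent. The three differences of slopes add up to zero, so these normals determine the ratios of the three jumps.

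Any two facets of a polytope are connected by a chain of facets in which consecutive ones share a $(d-2)$-face. Any two cells meeting $B$ are joined by a segment in $B$ which avoids all $(d-2)$-faces. Hence $T(B)$ determines the ratios of the jumps across all facets of the cells meeting $B$. One jump and one function $\ell_C$ then determine $\phi$ and $s$ on $B$. The last statement is the case $B=\RR^d$.
\end{proof}

Our main result is the following.

\begin{theorem}[Stationary generators]\label{thm:main}
Let $T$ be a stationary, Dini mixing, normal tessellation of $\RR^d$, $d\geq2$. If $d=2$, assume also that $T$ is almost surely a Laguerre tessellation.
\begin{enumerate}
\item There are a deterministic $Q\in\cQ$ and a stationary marked point process $\eta=\{(x_C,h_C):C\in T\}$ such that $T=L_Q(\eta)$ almost surely. The process $\eta=\eta(T)$ is a measurable function of $T$, and $\eta(T-v)=S_v\eta(T)$ almost surely for every $v\in\RR^d$.
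\item Let $Q'\in\cQ$, and let $\eta'$ be a stationary marked point process such that $T'=L_{Q'}(\eta')$ has the law of $T$. Then $Q'=Q$. Almost surely, the points of $\eta'$ with non-empty cells are obtained from $\eta(T')$ by adding one random number to all weights.
\item If $T$ is isotropic, then $Q=\Vert\cdot\Vert^2$.
\end{enumerate}
\end{theorem}

Part 1 is proved in section \ref{sec:existence}. The other two parts follow from it quickly.

\begin{proof}[Proof of parts 2 and 3]
Let $u$ and $u'$ be the functions $u_\varphi$ for $(Q,\eta(T'))$ and $(Q',\eta')$. Both are stationary, hence tight. By Lemma \ref{lem:rigid}, $Q'-u'=\lambda(Q-u)+\ell$ with $\lambda$ and $\ell$ random. The polynomial $Q'-\lambda Q-\ell=u'-\lambda u$ is tight and therefore constant. Comparing determinants gives $\lambda=1$. So $Q'=Q$ and $u'-u$ is constant, which proves part 2. If $T$ is isotropic, part 2 applied to the rotations of $\eta$ shows that $Q$ is rotation invariant.
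\end{proof}

The form $Q$ cannot be omitted. By part 2, a Poisson-Voronoi tessellation stretched in one direction is not of the form $L(\eta')$ with $\eta'$ stationary. The next theorem shows that the summability in (\ref{eq:dini}) cannot be relaxed either. It applies for instance to $\varepsilon(r)=1/\log(er)$, and it is proved in section \ref{sec:proofs}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\geq2$. Let $\varepsilon:[1,\infty)\to(0,1]$ be non-increasing, with $r\varepsilon(r)$ non-decreasing and $\sum_k\varepsilon(2^k)=\infty$. There is a stationary, isotropic, normal tessellation $T$ of $\RR^d$, whose realizations are Laguerre tessellations, such that:
\begin{enumerate}
\item $\alpha(r,Jr)=O(\varepsilon(r))$ as $r\to\infty$, for every $J\geq1$;
\item $T$ does not have the law of $L_Q(\eta)$ for any $Q\in\cQ$ and any stationary marked point process $\eta$.
\end{enumerate}
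\end{theorem}

\begin{example}\label{ex:poisson}
Condition (\ref{eq:dini}) can be checked by localization. Suppose that a tessellation $L(\varphi)$ satisfies:
\begin{equation}\label{eq:loc}
\text{if }y\in\bar B(0,(J+1)r)\text{ lies in the cell of }(x,h),\text{ then }\Vert x-y\Vert\leq r/12.
\end{equation}
Let $A\subset\bar B(0,Jr)$ be compact and convex. Deleting the generators located outside $A+\bar B(0,r/3)$ does not change the diagram on $A+\bar B(0,r/4)$. Within the latter set, a cell meeting $A$ stays within distance $r/6$ of $A$. By convexity, the deletion does not change the cells meeting $A$.

Now let the generators be Poisson with intensity $\mathrm dx\,\mathbb F(\mathrm dh)$, where $\mathbb F$ is any non-zero measure on $(0,\infty)$ which is finite on bounded sets. Choose $z$ with $\mathbb F((0,z])>0$. Outside an event of probability $p(r)$, which decays faster than any power of $r$, every point of $\bar B(0,(J+1)r)$ is within distance $\sqrt r$ of a generator of weight at most $z$. For large $r$ this implies (\ref{eq:loc}). Outside that event, the cells meeting two sets at distance $r$ therefore coincide with two independent random collections. Hence $\alpha(r,Jr)\leq3p(r)$, and all Poisson-Laguerre tessellations considered in \cite{JJV2} are Dini mixing.
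\end{example}

\section{Inverting random tessellations via medians and averages}\label{sec:scheme}

In this section and the next, $T$ satisfies the assumptions of Theorem \ref{thm:main}. It has a lifting, by Theorem \ref{thm:LZ} or by assumption. Let $\phi=\phi^T$ be the lifting which vanishes on the almost surely unique cell containing the origin and has $s(0)=1$. The construction in Lemma \ref{lem:rigid} shows that it is a measurable function of $T$. We look for a quadratic polynomial which stays close to $\phi$.

We fix $0<\gamma<d/2$ and an integer $n\geq1$, which will be chosen in (\ref{eq:n}) in terms of $d$ and $\gamma$ only. Put
\[m=16n,\qquad K=60m,\qquad\epsilon_k=K^{-\gamma k}.\]
The letter $c$ denotes constants depending only on $d$, and $c_n$ denotes constants depending only on $d$ and $n$. Their values may change from line to line.

\subsection{Construction of the estimator}

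For $F:\ZZ^d\to\RR$ let $\Delta_iF(y)=F(y+e_i)-F(y)$ and $DF=(\Delta_1^3F,\dots,\Delta_d^3F)$. Let $\cP$ be the space of polynomials of degree at most two in each variable. For $z\in\ZZ^d$ let $\pi_zF\in\cP$ interpolate $F$ on $z+\{0,1,2\}^d$.

On $z+e_i+\{0,1,2\}^d$, each value of $\pi_{z+e_i}F-\pi_zF$ is either zero or $\Delta_i^3F(w)$ for some $w\in z+\{0,1,2\}^d$. Hence, with constants $c(R)$ depending on $d$ and $R$,
\begin{equation}\label{eq:step}
|\pi_{z+e_i}F(x)-\pi_zF(x)|\leq c(R)\max_{w\in z+\{0,1,2\}^d}|DF(w)|,\qquad|x-z|\leq R.
\end{equation}
Since $F(y)=\pi_yF(y)$, summing along a lattice path gives
\begin{equation}\label{eq:taylor}
|F(y)-\pi_zF(y)|\leq c(R)\max_{|w|\leq R+2}|DF(w)|,\qquad|y|,|z|\leq R.
\end{equation}

With $\delta_j$ the unit mass at $j\in\ZZ$, let
\[\omega=\frac1n\sum_{j=1}^n(3\delta_j-3\delta_{2j}+\delta_{3j}).\]
Then $\Vert\omega\Vert_2^2\leq49/n$, and $\sum_t\omega(t)P(t)=P(0)$ for every polynomial $P$ of degree at most two in one variable. We define a median operator and an averaging operator by
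\begin{align*}
\Med F(y)&=\med\{\pi_{60y+11je_1}F(60y):j=-1,0,1\},\\
\Av F(y)&=\sum_{z\in\ZZ^d}\omega(z_1)\cdots\omega(z_d)F(my+z).
\end{align*}
For $f:\ZZ^d\to\RR$ put $f_0=f$ and $f_{k+1}=\Av\Med f_k$. One may think of $f_k(y)$ as a robustly smoothed value of $f$ at $K^ky$. Two properties follow by induction.
\begin{itemize}
\item[(P1)] $(\lambda f+P)_k=\lambda f_k+P(K^k\,\cdot)$ for $\lambda>0$ and $P\in\cP$.
\item[(P2)] $f_k(y)$ is computed from the values of $f$ in the cube $K^k(y+W_{1/4})$, by a rule which commutes with translations. The same holds for $\Med f_k(y)$ and the cube $60K^k(y+W_{1/4})$.
\end{itemize}
For (P2) we use $13+\frac14<\frac{60}4$ and $3n+\frac14<\frac m4$.

The values of $f_{k+1}$ on $\{0,1,2\}^d$ are Lipschitz functions of the values $f_k(w)$, $|w|\leq3K$. Comparing $f_k$ with $\pi_zf_k$ by means of (\ref{eq:taylor}) and (P1), we obtain
\begin{equation}\label{eq:levels}
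|\pi_0f_{k+1}(x)-\pi_zf_k(Kx)|\leq c_n\max_{|w|\leq4K}|Df_k(w)|,\qquad|x|\leq2,\ |z|\leq K.
\end{equation}

Apply the iteration to the restriction of $\phi$ to $\ZZ^d$, and put $\Pi_k(x)=\pi_0\phi_k(x/K^k)$.

\begin{definition}\label{def:estimator}
For $R\geq3$ let $k$ be the largest integer with $3K^k\leq R$. Delete from $\Pi_k$ all monomials of total degree larger than two. Write the result as $\hat q+\hat\ell$, with $\hat q$ a quadratic form and $\hat\ell$ affine. If $\hat q$ is positive definite, put $\hat\lambda=(\det\hat q)^{1/d}$ and $\hat Q=\hat q/\hat\lambda$. For the cells $C$ meeting $W_R$, let $(\hat x_C,\hat h_C)$ be the generators associated with $(\hat Q,(\phi-\hat\ell)/\hat\lambda)$.
\end{definition}

By (P1) the result is the same for every lifting. By (P2) and Lemma \ref{lem:rigid} it can be computed from $T(W_R)$.

The role of the median is explained by the second inequality below: the operator $\Med$ ignores one small cluster of third differences, however large they are. The proof is in section \ref{sec:proofs}.

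\begin{lemma}\label{lem:median}
For all $F:\ZZ^d\to\RR$, $b\in\RR^d$ and $w\in\ZZ^d$,
\begin{align}
|D\Med F(0)-60^3b|&\leq c\max\{|DF(z)-b|:|z|\leq240\},\label{eq:medlip}\\
|D\Med F(0)|&\leq c\max\{|DF(z)|:|z|\leq240,\ |z-w|>3\}.\label{eq:medrobust}
\end{align}
\end{lemma}

\subsection{Limiting behavior of the third differences}

The differences of $\phi$ are not local functions of $T$, because of the factor $\lambda$ in Lemma \ref{lem:rigid}. We therefore run the iteration twice. The first run is applied to $g=\log s$ and provides a local normalization for the second. We treat the two cases together:
\[\text{(I)}\quad f=g,\ \ N_k=1;\qquad\qquad\text{(II)}\quad f=\phi,\ \ N_k=\exp g_k.\]
In both cases we put $X_k(y)=Df_k(y)/N_k(y)$.

A change of lifting adds $\log\lambda$ to all $g_k$, and it multiplies $\phi_k$ and $\Med\phi_k$ by $\lambda$ up to affine functions. So differences of values of the functions $g_k$ do not depend on the lifting. Neither do differences of order at least two of $f_k$ or $\Med f_k$, once they are divided by a value of $N_k$ or $N_{k+1}$. Such quantities have two properties which we use throughout.
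\begin{itemize}
\item \emph{Stationarity.} The law is unchanged when all cubes from (P2) that are involved are translated by the same vector.
\item \emph{Locality.} By Lemma \ref{lem:rigid}, the quantity is $\cG(B)$-measurable for every open box $B$ containing these cubes.
\end{itemize}

We write $Z_k=O_*(\epsilon_k)$ if $\sum_k\PP(|Z_k|>a\epsilon_k)<\infty$ for some constant $a$. This relation depends only on the laws of the $Z_k$ and is preserved by finite sums and maxima. It implies $Z_k=O(\epsilon_k)$ almost surely. We need the normalization to be nearly constant, in the sense that
\begin{equation}\label{eq:N}
\log\frac{N_k(y)}{N_{k+1}(0)}=O_*(\epsilon_k)\qquad\text{for each }y\in\ZZ^d.
\end{equation}
This is trivial in case (I). For case (II) it is proved in section \ref{sec:scale}, using the result for case (I).

The next lemma is the central estimate. It says that, up to small errors, averaging reduces the fluctuations of $X_k$ as it would if $f_k$ were a polynomial plus white noise. It is proved in section \ref{sec:proofs}.

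\begin{lemma}\label{lem:contraction}
Assume (\ref{eq:N}). There is a summable sequence $(a_k)$ with the following property. Let $k\geq0$, $M>0$ and $b\in\RR^d$ with $|b|\leq M$, and put $\Theta=\EE\min\{1,|X_k(0)-b|^2/M^2\}$. Then there is a $b'\in\RR^d$ such that
\begin{align}
|b'-K^3b|^2&\leq c_nM^2(\Theta+a_k),\label{eq:mean}\\
\EE\min\{1,|X_{k+1}(0)-b'|^2/M^2\}&\leq cn^{-d}\Theta+c_n(\Theta^2+a_k).\label{eq:contraction}
\end{align}
\end{lemma}

Since $K=960n$ and $2\gamma<d$, we can now fix $n$ such that, with $c$ as in (\ref{eq:contraction}),
\begin{equation}\label{eq:n}
cK^{2\gamma}n^{-d}\leq\tfrac14.
\end{equation}

\begin{proposition}\label{prop:third}
If (\ref{eq:N}) holds, then $X_k(0)=O_*(\epsilon_k)$.
\end{proposition}

\begin{proof}
Start at an index $k_0$ with $b_{k_0}=0$ and some $M_{k_0}>0$. Given $(b_k,M_k)$, let $b_{k+1}$ be the vector $b'$ from Lemma \ref{lem:contraction}, and put $M_{k+1}=\max\{K^{-\gamma}M_k,|b_{k+1}|\}$. Let $\Theta_k=\EE\min\{1,|X_k(0)-b_k|^2/M_k^2\}$. By (\ref{eq:contraction}) and (\ref{eq:n}),
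\[\Theta_{k+1}\leq\tfrac14\Theta_k+c_n(\Theta_k^2+a_k).\]
With this value of $c_n$, choose $k_0$ such that $c_na_k\leq1/(8c_n)$ for $k\geq k_0$. Then choose $M_{k_0}$ so large that $\Theta_{k_0}\leq1/(4c_n)$. By induction $\Theta_k\leq1/(4c_n)$ and $\Theta_{k+1}\leq\frac12\Theta_k+c_na_k$. Hence $\sum_k\Theta_k<\infty$.

By (\ref{eq:mean}), $b_{k+1}=K^3b_k+o(M_k)$. If $|b_k|=M_k$ for one sufficiently large $k$, the same therefore holds for all later $k$. If this does not happen, then $M_{k+1}=K^{-\gamma}M_k$ for all large $k$, and the proposition follows from $\PP(|X_k(0)|>2M_k)\leq\Theta_k$.

It remains to exclude that $|b_k|=M_k$ for all large $k$. In that case $M_{k+1}/M_k\to K^3$. For each fixed $y$ we have, almost surely,
\begin{equation}\label{eq:drift}
\frac{X_k(y)-b_k}{M_k}\to0,\qquad\frac{N_k(y)}{N_{k+1}(0)}\to1.
\end{equation}
Put $H_k(y)=\max_i|\Delta_i^2f_k(y)|/(M_kN_k(y))$. Taking $z=0$ and $x=0,e_i,2e_i$ in (\ref{eq:levels}) gives
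\[|\Delta_i^2f_{k+1}(0)-K^2\Delta_i^2f_k(0)|\leq c_n\max_{|w|\leq4K}|Df_k(w)|.\]
Together with (\ref{eq:drift}) this shows that almost surely $H_{k+1}(0)\leq\frac12H_k(0)+c_n$ for all large $k$. So there is a deterministic $H$ with $\PP(H_k(0)>H)\to0$. By stationarity $\PP(H_k(y)>H)\to0$ for every $y$.

Fix an integer $l>2H$, and choose $i=i(k)$ with $|b_{k,i}|=M_k$. We have
\[\Delta_i^2f_k(le_i)-\Delta_i^2f_k(0)=\sum_{t=0}^{l-1}N_k(te_i)X_{k,i}(te_i).\]
Divide by $M_kN_k(0)$. The absolute value of the right-hand side tends to $l$ by (\ref{eq:drift}). That of the left-hand side is at most $2H+o(1)$ with probability tending to one. This is a contradiction.
\end{proof}

\subsection{Limiting behavior of the local scale}\label{sec:scale}

Case (I) of Proposition \ref{prop:third} still allows the local scale to grow exponentially in some direction. We exclude this using convexity and the boundedness of the cells.

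\begin{proposition}\label{prop:scale}
For each $y\in\ZZ^d$ we have $g_k(y)-g_{k+1}(0)=O_*(\epsilon_k)$. That is, (\ref{eq:N}) holds in case (II).
\end{proposition}

\begin{proof}
\emph{Step 1: an elementary fact.} Let $Z_k$ and $Z_k'$ have the same law, with a median $\zeta_k$, and let $\alpha_k=\alpha(\sigma(Z_k),\sigma(Z_k'))$ be summable. Suppose that $Z_k'-Z_k-\theta_k=O_*(\epsilon_k)$ for some constants $\theta_k$. We claim that $Z_k-\zeta_k=O_*(\epsilon_k)$.

The events $\{Z_k\geq\zeta_k\geq Z_k'\}$ and $\{Z_k\leq\zeta_k\leq Z_k'\}$ both have probability at least $\frac14-\alpha_k$. This forces $\theta_k=O(\epsilon_k)$, so that $Z_k'-Z_k=O_*(\epsilon_k)$. The claim follows from
\[\tfrac12\PP(Z_k>\zeta_k+t)\leq\PP(Z_k>\zeta_k+t,\,Z_k'\leq\zeta_k)+\alpha_k\leq\PP(Z_k-Z_k'>t)+\alpha_k\]
and the corresponding bound for the lower tail.

\emph{Step 2: there is a deterministic $\xi\in\RR^d$ such that}
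\begin{equation}\label{eq:xi}
g_k(y)-g_{k+1}(0)=K^k\langle\xi,y\rangle+O_*(\epsilon_k)\qquad\text{for each }y\in\ZZ^d.
\end{equation}
By Proposition \ref{prop:third} in case (I), $Dg_k(y)=O_*(\epsilon_k)$. By (\ref{eq:levels}) and stationarity,
\begin{equation}\label{eq:glevels}
g_{k+1}(y)-g_k(Ky)=O_*(\epsilon_k).
\end{equation}
In particular $g_k(0)$ has a finite limit $g_\infty$ almost surely.

The variables $\Delta_i^2g_k(0)$ and $\Delta_i^2g_k(3e_i)$ differ by $O_*(\epsilon_k)$, and they are measurable with respect to boxes at distance $K^k/2$. By Lemma \ref{lem:mixing} and Step 1, $\Delta_i^2g_k(y)$ equals a deterministic number plus $O_*(\epsilon_k)$. Step 1 now applies to $\Delta_ig_k(0)$ and $\Delta_ig_k(2e_i)$. It gives $\Delta_ig_k(y)=\zeta_k+O_*(\epsilon_k)$ with $\zeta_k$ deterministic and independent of $y$. From (\ref{eq:glevels}) we get $\zeta_{k+1}=K\zeta_k+O(\epsilon_k)$. Hence $\zeta_k/K^k$ converges to some $\xi_i$, and summing the errors gives $\zeta_k=K^k\xi_i+O(\epsilon_k)$. This proves (\ref{eq:xi}).

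\emph{Step 3: a crude bound on the slopes.} Let $\Omega_k(y)$ be the diameter, in the maximum norm, of the set of slopes of the cells meeting $K^k(y+W_1)$. For $t>0$ call $y\in\ZZ^d$ \emph{bad at level $k$} if
\[\Omega_k(y)>\exp(g_k(y)+tK^k).\]
This event does not depend on the lifting and belongs to $\cG(K^k(y+W_1))$. Its probability $q_k$ does not depend on $y$. We claim that $\sum_kq_k<\infty$ for a suitable $t$.

Let $j\in\{K,K+3\}$. The $i$-th coordinate of the slope is monotone along lines in direction $e_i$. So $\Omega_{k+1}(0)$ is at most the diameter of the set of slopes on the boundary of $W_{jK^k}$. This boundary is connected and is covered by the cubes $K^k(y+W_1)$ with $|y|=j$. Therefore
\[\Omega_{k+1}(0)\leq\sum_{|y|=j}\Omega_k(y).\]
Suppose that the errors in (\ref{eq:xi}) are at most one for all $|y|\leq K+3$, and that one of the two shells $\{|y|=j\}$ has no bad site at level $k$. Then
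\[\Omega_{k+1}(0)\leq(2K+7)^d\exp\big(g_{k+1}(0)+1+(K+3)\Vert\xi\Vert_1K^k+tK^k\big).\]
If $t$ exceeds a constant depending only on $d$, $K$ and $\xi$, the origin is then not bad at level $k+1$. Cubes from different shells are at distance at least $K^k$. By Lemma \ref{lem:mixing} and (\ref{eq:xi}) we obtain $q_{k+1}\leq c_nq_k^2+a_k'$, where $(a_k')$ is summable and independent of $t$. Choose $k_0$ such that $a_k'\leq1/(4c_n)$ for $k\geq k_0$, and then $t$ so large that $q_{k_0}\leq1/(2c_n)$. By induction $q_k\leq1/(2c_n)$ and $q_{k+1}\leq\frac12q_k+a_k'$, which proves the claim.

\emph{Step 4: $\xi=0$.} Suppose not. For rational $0<\theta<\Vert\xi\Vert$ and $t'=t+1+\Vert\xi\Vert_1$, put
\[\Gamma=\{x:\langle\xi,x\rangle\leq-\theta\Vert x\Vert\},\qquad\Gamma_0=\{x\in\Gamma:t'\leq-\langle\xi,x\rangle\leq Kt'\}.\]
The compact convex set $\Gamma_0$ is covered by finitely many cubes $y+W_1$ which meet it, and all of these satisfy $\langle\xi,y\rangle\leq-t-1$. By Step 3, (\ref{eq:xi}) and the convergence of $g_k(0)$, almost surely $\Omega_k(y)=O(\exp(-K^k))$ for each such $y$. So the slopes of the cells meeting $K^k\Gamma_0$ form a set of diameter $O(\exp(-K^k))$.

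Consecutive sets $K^k\Gamma_0$ intersect, and together they cover all but a bounded part of $\Gamma$. Hence the slopes converge to a limit $p$ at infinity in $\Gamma$. The cones are nested, so $p$ does not depend on $\theta$. On every line with direction $v$, where $\langle\xi,v\rangle<0$, the derivative of the convex function $\phi-\langle p,\cdot\rangle$ thus tends to zero. This function is therefore non-increasing in direction $v$. By continuity the same holds when $\langle\xi,v\rangle=0$. Since $d\geq2$, we may apply this to $v$ and $-v$ for some $v\neq0$ orthogonal to $\xi$. Then $\phi$ is affine on a line, which is impossible for a lifting.
\end{proof}

\section{Existence of the generators and consistency of the estimator}\label{sec:existence}

We can now identify the quadratic polynomial which approximates the lifting.

\begin{proposition}\label{prop:tight}
Almost surely $\Pi_k$ converges to a polynomial $\Pi$ of total degree at most two, and
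\begin{equation}\label{eq:rate}
\sup_{|x|\leq K^k}|\Pi_k(x)-\Pi(x)|=O(\epsilon_k).
\end{equation}
The family $\{\phi(x)-\Pi(x):x\in\RR^d\}$ is tight.
\end{proposition}

\begin{proof}
For $z\in\ZZ^d$ put
\[\Lambda_k(z)=\max_{|w-Kz|\leq4K}\Big(e^{-g_{k+1}(z)}|D\phi_k(w)|+|g_k(w)-g_{k+1}(z)|\Big).\]
Its law does not depend on $z$, and $\Lambda_k(0)=O_*(\epsilon_k)$ by Propositions \ref{prop:third} and \ref{prop:scale}. By (\ref{eq:levels}), almost surely $|\Pi_{k+1}-\Pi_k|=O(\epsilon_k)$ uniformly on $\{|x|\leq K^k\}$. This gives a limit $\Pi\in\cP$ satisfying (\ref{eq:rate}).

For $y\in\ZZ^d$ let $y_k$ be $y/K^k$ with all coordinates rounded towards zero. Then $|y/K^k-y_k|<1$, $|y_k-Ky_{k+1}|<K$, and $y_k=0$ for large $k$. Put $\Sigma(y)=\sum_k\Lambda_k(y_{k+1})$. The law of the $k$-th term does not depend on $y$, and the terms are $O_*(\epsilon_k)$. Hence the family $\{\Sigma(y)\}$ is tight. By telescoping, $|g_k(y_k)-g_\infty|\leq\Sigma(y)$ for all $k$.

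The sequence $\pi_{y_k}\phi_k(y/K^k)$ starts at $\phi(y)$ and converges to $\Pi(y)$. By a translate of (\ref{eq:levels}), its $k$-th increment is at most $c_n\exp(g_{k+1}(y_{k+1}))\Lambda_k(y_{k+1})$ in absolute value. Therefore
\[|\phi(y)-\Pi(y)|\leq c_ne^{g_\infty+\Sigma(y)}\Sigma(y),\qquad s(y)\leq e^{g_\infty+\Sigma(y)}.\]
So $\phi-\Pi$ and $s$ are tight on $\ZZ^d$.

Let $\varrho(y)$ be the maximum of $\phi-\ell_C$ on $y+[0,2]^d$, where $C$ is the cell containing $y$. The law of $\varrho(y)/s(y)$ does not depend on $y$, so $\varrho$ is tight on $\ZZ^d$. It follows that all second differences $\Delta_i\Delta_j\phi$ are tight, and hence so are the polynomials $\Delta_i\Delta_j\Pi$. These are therefore constant, and $\Pi$ has total degree at most two.

Finally, on $y+[0,1]^d$ the function $\phi-\Pi$ differs from an affine function by at most $\varrho(y)$ plus a random constant which does not depend on $y$. An affine function on a cube is bounded by its values at the corners. So tightness extends from $\ZZ^d$ to $\RR^d$.
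\end{proof}

\begin{proof}[Proof of part 1 of Theorem \ref{thm:main}]
We indicate the dependence on $T$ by a superscript. Let $\psi^T=\Pi^T-\phi^T$, and let $q^T$ be the quadratic part of $\Pi^T$. Fix $v\in\RR^d$. By Lemma \ref{lem:rigid}, $\phi^{T-v}=\lambda\phi^T(v+\cdot)+\ell$ with $\lambda>0$ and $\ell$ random. Thus $\psi^{T-v}-\lambda\psi^T(v+\cdot)$ is a polynomial, and it is tight by Proposition \ref{prop:tight} and stationarity. So, almost surely,
\begin{equation}\label{eq:equiv}
\psi^{T-v}=\lambda\psi^T(v+\cdot)+\text{constant},\qquad q^{T-v}=\lambda q^T.
\end{equation}

\emph{The quadratic form.} For fixed $v\neq0$ we have $q^T(v)>0$ almost surely. Indeed, on the event $q^T(v)\leq0$ the function $t\mapsto-\psi^T(tv)$ is convex. By tightness it almost surely does not tend to $+\infty$ in either direction, so it is constant. Then $\phi^T$ is concave, hence affine, on $\RR v$, which is impossible. By (\ref{eq:equiv}) and ergodicity, $q^T/q^T(e_1)$ is deterministic. It follows that $q^T=\lambda^TQ$, with $Q\in\cQ$ deterministic and $\lambda^T>0$.

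\emph{The additive constant.} Put $\beta^T=(\psi^T-\psi^T(0))/\lambda^T$. This field is tight, and by (\ref{eq:equiv}) it satisfies
\[\beta^{T-v}=\beta^T(v+\cdot)-\beta^T(v).\]
It is classical that such a tight cocycle is a coboundary \cite{MS}; we include a short proof. Give the pairs $(T,t)$, $t\in\RR$, the product of the law of $T$ and Lebesgue measure. The maps $(T,t)\mapsto(T-v,t-\beta^T(v))$ preserve this measure, and they induce a group of unitary operators $U_v$ on $L^2$. For $\chi(T,t)=e^{-|t|}$ we have $\langle U_v\chi,\chi\rangle\geq\EE e^{-|\beta^T(v)|}$, which is bounded away from zero by tightness. Hence the element $\chi_0$ of minimal norm in the closed convex hull of $\{U_v\chi\}$ is non-zero, and it is fixed by all $U_v$.

By ergodicity, the finite measure $\chi_0(T,t)^2\,\mathrm dt$ is almost surely non-zero. Its smallest median $\zeta(T)$ satisfies $\zeta(T-v)=\zeta(T)-\beta^T(v)$. Therefore $u^T=\beta^T-\zeta(T)$ satisfies
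\begin{equation}\label{eq:u}
u^{T-v}=u^T(v+\cdot)\qquad\text{almost surely, for every }v.
\end{equation}

\emph{The generators.} The function $\phi^*=Q-u^T$ differs from $\phi^T/\lambda^T$ by an affine function, so it is a lifting. Let $\eta(T)$ be the set of generators associated with $(Q,\phi^*)$. Then $T=L_Q(\eta(T))$ and $u^T=Q(\cdot-x_C)+h_C$ on $C$. By (\ref{eq:u}), $\eta(T-v)=S_v\eta(T)$.

It remains to show that the positions are locally finite. By the ergodic theorem, the fraction of $W_R$ on which $|u^T|>t$ converges almost surely as $R\to\infty$, and its limit tends to zero as $t\to\infty$. So almost surely the convex functions $\phi^*(R\,\cdot)/R^2$ converge to $Q$ in measure on bounded sets. Passing to almost everywhere convergent subsequences and using \cite[Theorem 10.8]{Ro}, we see that the convergence is locally uniform. That is,
\begin{equation}\label{eq:growth}
\phi^*(y)=Q(y)+o(\Vert y\Vert^2)\qquad\text{almost surely.}
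\end{equation}
For $y\in C$ convexity gives $\langle p_C,y\rangle\geq\phi^*(y)-\phi^*(0)$, and $p_C=\nabla Q(x_C)$ by (\ref{eq:generators}). Hence $\Vert x_C\Vert\to\infty$ as $C$ leaves every bounded set.
\end{proof}

The same estimates show that Definition \ref{def:estimator} recovers these generators.

\begin{theorem}[Consistent inversion]\label{thm:inversion}
Let $T$ satisfy the assumptions of Theorem \ref{thm:main}, and let $Q$ and $(x_C,h_C)$ be as in that theorem. Let $0<\gamma<d/2$, and let $n$ satisfy (\ref{eq:n}). Almost surely, for all large $R$, the estimator in Definition \ref{def:estimator} is defined and uses only cells contained in $W_{2R}$. There is a random $z\in\RR$ such that, almost surely as $R\to\infty$,
\[\Vert\hat Q-Q\Vert=O(R^{-2-\gamma}),\qquad\max_C\Vert\hat x_C-x_C\Vert=O(R^{-1-\gamma}),\qquad\max_C|\hat h_C-h_C-z|=O(R^{-\gamma}).\]
The maxima are over all cells meeting $W_R$.
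\end{theorem}

\begin{proof}
By Lemma \ref{lem:mixing} and the Borel-Cantelli lemma, for large $R$ all cells meeting $W_{2R}$ have diameter less than $R/2$. The cells of $T(W_R)$ then lie in $W_{2R}$.

We may compute the estimator from the lifting $\phi^*=Q-u^T$. By (P1) its limit polynomial is $Q+z$ for some random $z$. Put $P=\hat q+\hat\ell-Q-z$. By (\ref{eq:rate}) and the equivalence of norms on $\cP$, the coefficients of degree $j$ of $P$ are $O(R^{-j-\gamma})$. So $\hat q$ is eventually positive definite, $\hat\lambda=1+O(R^{-2-\gamma})$, and the bound for $\hat Q$ holds.

By (\ref{eq:growth}) and convexity, the slopes of the cells meeting $W_R$ are $O(R)$. Hence $x_C=O(R)$ and $h_C=O(R^2)$, uniformly over these cells. From (\ref{eq:generators}) we obtain the identity of polynomials
\[\hat q(y-\hat x_C)+\hat\lambda\hat h_C=Q(y-x_C)+h_C+z+P(y).\]
Its gradient at $y=x_C$ gives $\nabla\hat q(x_C-\hat x_C)=\nabla P(x_C)=O(R^{-1-\gamma})$, which is the bound for the positions. Its value at $y=x_C$ then gives $\hat\lambda\hat h_C=h_C+z+O(R^{-\gamma})$. Dividing by $\hat\lambda$ and using $h_C=O(R^2)$ gives the bound for the weights.
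\end{proof}

By part 2 of Theorem \ref{thm:main}, if $T$ was produced from stationary generators in the first place, then these are the generators that are recovered. By Example \ref{ex:poisson} this includes Poisson-Laguerre tessellations with unbounded positive weights.

\section{Concluding remarks}\label{sec:conclusion}

In dimension three and higher, stationary marked point processes together with one anisotropy parameter $Q$ describe all Dini mixing normal tessellations with convex cells. Moreover, $Q$, the positions of the generators and the differences of their weights are intrinsic features of the tessellation. They can be recovered without choosing a model for the point process.

Theorem \ref{thm:sharp} concerns mixing rates. Dini mixing is not necessary for an individual tessellation, as a uniformly translated periodic Laguerre tessellation shows. We have not shown that the generator process inherits a quantitative mixing rate. The constants in the iteration were chosen to keep the proofs short, and the iteration is not intended for small samples. It differs from the least-squares procedure of \cite{JJV2}, about which we make no claim.

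\section{Additional proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:mixing}]
Let $A$ and $B$ be closed balls, and let $p$ be the probability that some cell meets both. The collection of such cells is measurable with respect to both $\cF(A)$ and $\cF(B)$. A fixed polytope is a cell with probability zero, because the corresponding events for its small translates are disjoint and equally likely. So the law of this collection has no atoms other than the empty collection. Hence $\cF(A)\cap\cF(B)$ contains an event of probability $p/2$, and
\[\alpha(\cF(A),\cF(B))\geq\tfrac p2(1-\tfrac p2)\geq\tfrac p4.\]
Put $r=aK^k$ and $R=JK^k$. A cell of diameter larger than $r$ which meets $\bar B(0,R)$ contains two points of $\bar B(0,R+r)$ at distance $r/2$. Cover that ball by balls of radius $r/16$, whose number does not depend on $k$. The cell then meets two of them which are at distance at least $r/4$. So the probability in part 1 is at most a constant times $\alpha(r/4,R+2r)$, which is summable.

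For part 2, let $p'$ be the probability that a cell of diameter larger than $r/4$ meets $\bar B(0,R)$. Outside this event, $T(A)$ can be read off from the cells meeting $\bar A+\bar B(0,r/4)$, and likewise for $B$. Therefore $\alpha(\cG(A),\cG(B))\leq\alpha(r/2,R+r)+3p'$, which is summable by part 1.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:median}]
Let $P_b(y)=\sum_ib_iy_i^3/6$ and $P=P_b+\pi_0(F-P_b)$. By (\ref{eq:taylor}), $|F-P|$ is bounded on $\{|y|\leq193\}$ by the right-hand side of (\ref{eq:medlip}). Since $P(z+\cdot)-P\in\cP$, the number $\pi_{z+11je_1}P(z)-P(z)$ does not depend on $z$. Thus $\Med P$ equals $P(60\,\cdot)$ plus a constant, and $D\Med P=60^3b$. As $D\Med F(0)$ is a Lipschitz function of the values of $F$ on $\{|y|\leq193\}$, we obtain (\ref{eq:medlip}).

Let $\sigma$ be the maximum in (\ref{eq:medrobust}), and fix $i$. The quantity $\Delta_i^3\Med F(0)$ involves the polynomials $\pi_zF$ at the base points $z=60te_i+11je_1$, where $t\in\{0,1,2,3\}$ and $j\in\{-1,0,1\}$. Call $z\in\ZZ^d$ \emph{safe} if $|z-w|\geq6$. For each $t$, at least two of the three base points are safe.

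Any two safe base points are joined by a nearest neighbor path of safe points in $[-202,202]^d$. To see this, take a path in $[-191,191]^d$ and reroute its unsafe part along $\{|z-w|=6\}$, which is connected since $d\geq2$. For $z$ on this path, the block $z+\{0,1,2\}^d$ has distance more than three from $w$. Summing (\ref{eq:step}) along such paths, we find one $P\in\cP$ with $|\pi_zF-P|\leq c\sigma$ on $[-180,180]^d$ for all safe base points $z$.

If two of three numbers lie in an interval, then so does their median. Hence $|\Med F(te_i)-P(60te_i)|\leq c\sigma$ for $t=0,\dots,3$. Taking the third difference proves (\ref{eq:medrobust}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contraction}]
Dividing $f$ by $M$, we may assume $M=1$. Put
\[\rho=\max_{|y|\leq4K}\left|\log\frac{N_k(y)}{N_{k+1}(0)}\right|,\qquad a_k=\EE\min\{1,\rho\}+\sup\alpha(\cG(A),\cG(B)),\]
where the supremum is over open boxes $A,B\subset W_{5K^{k+1}}$ at distance at least $K^k/2$. By (\ref{eq:N}) and Lemma \ref{lem:mixing}, $(a_k)$ is summable. Let
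\[G=\Med f_k,\qquad Y(y)=\frac{DG(y)}{N_k(60y)},\qquad I=\{0,\dots,3m+3n\}.\]
Note that $|60y|+240\leq4K$ for $y\in I^d$.

\emph{Truncation.} Let $E$ be the event that $\rho\leq1$ and that there are no two sites $z,z'$ with $|z|,|z'|\leq4K$ and $|z-z'|\geq4$ at both of which $|X_k|>2$. We have $\PP(|X_k(z)|>2)\leq\Theta$, because $|b|\leq1$. Moreover $X_k(z)$ is measurable with respect to the box $K^k(z+(-\frac14,\frac{13}4)^d)$, and for $|z-z'|\geq4$ these boxes are at distance at least $K^k/2$. Thus
\begin{equation}\label{eq:E}
\PP(E^c)\leq c_n(\Theta^2+a_k).
\end{equation}
On $E$, a translate of (\ref{eq:medrobust}) gives $|Y(y)|\leq c^*$ for all $y\in I^d$, where $c^*\geq60^3$ depends only on $d$. Let $\bar Y$ be $Y$ with each coordinate truncated to $[-c^*,c^*]$. Then
\begin{equation}\label{eq:onE}
\left|\frac{DG(y)}{N_{k+1}(0)}-\bar Y(y)\right|\leq c\rho\qquad\text{on }E,\text{ for }y\in I^d.
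\end{equation}
Truncation is a contraction with bounded range, and it fixes $60^3b$. So (\ref{eq:medlip}), applied to $f_k/N_k(0)$, gives
\[|\bar Y(0)-60^3b|\leq c\sum_{|z|\leq240}\min\{1,|X_k(z)-b|\}+c\min\{1,\rho\}.\]
Consequently
\begin{equation}\label{eq:varY}
\EE|\bar Y(0)-60^3b|^2\leq c(\Theta+a_k).
\end{equation}
Put $b'=m^3\EE\bar Y(0)$. Since $K=60m$, (\ref{eq:mean}) follows from (\ref{eq:varY}).

\emph{Two identities.} Fix $i$, and choose $j\neq i$. Define signed measures on $I$ by
\[\tau=\omega*(\delta_0+\dots+\delta_{m-1})^{*3},\qquad\mu=\tau*(\delta_1-\delta_0)^{*3}=\omega*(\delta_m-\delta_0)^{*3}.\]
The total mass of $\tau$ is $m^3$, and $\Vert\mu\Vert_2^2\leq64\Vert\omega\Vert_2^2\leq c/n$. For $z\in I^d$ with $z_i=0$ put $\omega'(z)=\prod_{l\neq i}\omega(z_l)$ and
\[G^\mu(z)=\sum_t\mu(t)G(z+te_i)=\sum_t\tau(t)\Delta_i^3G(z+te_i).\]
By the definition of $\Av$, and because differences in the directions $e_i$ and $e_j$ commute,
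\begin{equation}\label{eq:identities}
\Delta_i^3f_{k+1}(0)=\sum_z\omega'(z)G^\mu(z),\qquad\Delta_j^3G^\mu(0)=\sum_t\mu(t)\Delta_j^3G(te_i).
\end{equation}
The truncated counterparts of these expressions are
\begin{gather*}
U(z)=\sum_t\tau(t)\bar Y_i(z+te_i),\qquad V=\sum_z\omega'(z)U(z),\\
V'=U(3e_j)-3U(2e_j)+3U(e_j)-U(0),\qquad V''=\sum_t\mu(t)\bar Y_j(te_i).
\end{gather*}
They are all bounded by $c_n$, and $\EE V=b_i'$. By (\ref{eq:onE}) and (\ref{eq:identities}),
\begin{equation}\label{eq:close}
|X_{k+1,i}(0)-V|+|V'-V''|\leq c_n\rho\qquad\text{on }E.
\end{equation}
With (\ref{eq:E}) this gives $|\Var V'-\Var V''|\leq c_n(\Theta^2+a_k)$.

\emph{Rows and columns.} The variable $U(z)$ is measurable with respect to the box $60K^k(A+W_{1/4})$, where $A$ is the segment from $z$ to $z+(3m+3n)e_i$. For distinct $z$ these boxes are at distance at least $30K^k$. So the $U(z)$ are identically distributed, and by (\ref{eq:cov}) their pairwise covariances are at most $c_na_k$ in absolute value. The same is true for the variables $\bar Y_j(te_i)$, $t\in I$, whose segments run from $te_i$ to $te_i+3e_j$. Therefore
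\[|\Var V'-20\Var U(0)|\leq c_na_k,\qquad\big|\Var V''-\Vert\mu\Vert_2^2\Var\bar Y_j(0)\big|\leq c_na_k.\]
Comparing the two variances and using (\ref{eq:varY}), we find
\[\Var U(0)\leq cn^{-1}\Theta+c_n(\Theta^2+a_k).\]
Using the covariance bound for the $U(z)$ once more,
\[\Var V\leq\Vert\omega\Vert_2^{2(d-1)}\Var U(0)+c_na_k\leq cn^{-d}\Theta+c_n(\Theta^2+a_k).\]
By (\ref{eq:E}) and (\ref{eq:close}), $\EE\min\{1,|X_{k+1,i}(0)-b_i'|^2\}\leq2\Var V+c_n(\Theta^2+a_k)$. Summing over $i$ proves (\ref{eq:contraction}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Construction.} Let $\Xi$ be a Poisson process of balls $\bar B(x,\rho)$, $\rho\geq1$, with intensity $\varepsilon(\rho)\rho^{-d-1}\,\mathrm dx\,\mathrm d\rho$. The number $\nu(z)$ of their boundary spheres which meet $z+[0,1]^d$ is Poisson distributed, with mean at most $c\int_1^\infty\rho^{-2}\,\mathrm d\rho$. Hence
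\[H(y)=\sum_{B\in\Xi}\big(\mathbf 1_B(y)-\mathbf 1_B(0)\big)\]
is a finite sum. Let $E_1(r)$, $r\geq1$, be the event that $\nu(z)\leq(r+\Vert z\Vert)^{1/2}$ for all $z\in\ZZ^d$. The probability that it fails decays faster than any power of $r$. On $E_1(r)$, counting the spheres which meet the segment from $x$ to $y$ gives
\begin{equation}\label{eq:H}
|H(x)-H(y)|\leq c(1+\Vert x-y\Vert)(r+\Vert y\Vert+\Vert x-y\Vert)^{1/2}.
\end{equation}
Let $\Phi$ be an independent Poisson process of unit intensity on $\RR^d$. Put $\varphi=\{(x,H(x)):x\in\Phi\}$ and $T=L(\varphi)$.

By \cite{La}, as summarized in \cite[Section 2.2]{JJV2}, $L(\varphi)$ is a normal tessellation if the following four conditions hold.
\begin{enumerate}
\item[(a)] The convex hull of the positions is $\RR^d$.
\item[(b)] Any $d+1$ positions are affinely independent.
\item[(c)] For all $y$ and $t$, only finitely many generators satisfy $\Vert x-y\Vert^2+h\leq t$.
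\item[(d)] For all $y$ and $t$, at most $d+1$ generators satisfy $\Vert x-y\Vert^2+h=t$.
\end{enumerate}
Conditions (a) and (b) hold almost surely for $\Phi$. Condition (c) holds because $H(x)=O(\Vert x\Vert^{3/2})$ by (\ref{eq:H}). For (d), fix $d+2$ integer weights. Then $d+1$ of the positions determine $y$ and $t$, and the last position must lie on a given sphere. This has probability zero, and there are only countably many choices of weights.

A rigid motion of $(\Phi,\Xi)$ moves $H$ accordingly, up to an additive constant which does not affect the cells. So $T$ is stationary and isotropic.

\emph{Mixing.} Fix $J$; the implied constants below may depend on it. Let $E_2(r)$ be the event that every point of $\bar B(0,(J+1)r)$ is within distance $\sqrt r$ of $\Phi$. Let $E_3(r)$ be the event that no sphere of radius at least $r/6$ meets this ball. The expected number of such spheres is
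\[O\Big(r\int_{r/6}^\infty\varepsilon(\rho)\rho^{-2}\,\mathrm d\rho\Big)=O(\varepsilon(r/6))=O(\varepsilon(r)).\]
Since $\varepsilon(r)\geq\varepsilon(1)/r$, the event $E=E_1(r)\cap E_2(r)\cap E_3(r)$ satisfies $\PP(E^c)=O(\varepsilon(r))$.

Suppose that $E$ occurs, and let $y\in\bar B(0,(J+1)r)$. By (\ref{eq:H}), the quantity $\Vert x-y\Vert^2+H(x)-H(y)$ is $O(r)$ for the point $x\in\Phi$ nearest to $y$. For large $r$ it is at least $\frac12\Vert x-y\Vert^2$ whenever $\Vert x-y\Vert\geq r/12$. So (\ref{eq:loc}) holds.

Let $A,B\subset\bar B(0,Jr)$ be compact convex sets at distance at least $r$. On $E$, by Example \ref{ex:poisson}, the cells meeting $A$ are determined by the points of $\Phi$ in the convex set $A^+=A+\bar B(0,r/3)$ and the differences of their weights. On $E$ these differences depend only on the spheres of radius less than $r/6$ which meet $A^+$. No such sphere meets both $A^+$ and $B^+$, so the data used for $A$ and for $B$ are independent. Hence $\alpha(r,Jr)\leq3\PP(E^c)=O(\varepsilon(r))$.

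\emph{Absence of stationary generators.} Write $\Delta_v^3F=F(3v)-3F(2v)+3F(v)-F(0)$. Suppose that $T$ has the law of $L_Q(\eta)$ with $\eta$ stationary. For the lifting $Q-u_\eta$, the family $\{\Delta_v^3(Q-u_\eta):v\in\RR^d\}$ is tight. By Lemma \ref{lem:rigid} this property is shared by all liftings, so it is a property of the law of $T$. Now $\Vert\cdot\Vert^2-u_\varphi$ is a lifting of $T$, and
\[u_\varphi(y)-H(y)=\min_{x\in\Phi}\big(\Vert x-y\Vert^2+H(x)-H(y)\big)\]
is stationary. Therefore the integer-valued family $\{\Delta_v^3H:v\in\RR^d\}$ is tight.

On the other hand, each ball of $\Xi$ which contains the origin and has radius less than $\Vert v\Vert/2$ contributes $-1$ to $\Delta_v^3H$. The number of these balls is independent of the contribution of all other balls. It is Poisson distributed with mean proportional to $\int_1^{\Vert v\Vert/2}\varepsilon(\rho)\,\mathrm d\rho/\rho$, which tends to infinity because $\sum_k\varepsilon(2^k)=\infty$. Hence $\sup_{j\in\ZZ}\PP(\Delta_v^3H=j)\to0$ as $\Vert v\Vert\to\infty$, which contradicts tightness.
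\end{proof}

\end{document}
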